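\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[hmargin=1.25in,vmargin=1.15in]{geometry}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bbone}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\nor}[1]{\|{#1}\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Synchronization and Slow Noise:\\ Regularization without a Separation of Time Scales}
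\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of learners with noisy inputs solves a regularized problem, provided the noise fluctuates infinitely fast. Bouvrie and Slotine bounded the error of this limiting system for scalar regression. Here we bound the error of the system itself, in any dimension $d$, for Gaussian input noise of any speed and with any dependence between learners. The effective rank of the noise covariance takes over the role of the inverse correlation time. Input noise which is frozen and common to all learners is exactly the least effective at suppressing ambient noise. Even then, the variance formula of the limiting system holds as an upper bound once the regularization parameter is lowered by $2d+2$ times the largest eigenvalue of the covariance, and this constant is optimal. For scalar regression the error bound is explicit and asymptotically exact. The variance estimate extends, with no loss, to nonlinear networks.
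\end{abstract}

\section{Introduction}
A learner that never sees the same example twice has difficulty overfitting. For the square loss this intuition is exact: averaging over additive input noise produces a ridge penalty~\citep{Bishop95}. \citet{BS13} built on this fact to propose that noise regularizes learning in the nervous system, and that synchronization sets the amount. Their main convergence result concerns a network of scalar gradient flows. It bounds the mean-square distance to the ridge solution in terms of the induced penalty, the spectral gap of the network, and the number of circuits.

That result describes an averaged equation. The averaged equation is tied to the learning dynamics by a weak limit on bounded time intervals, in which the correlation time $\varepsilon$ of the input noise tends to zero~\citep{PV01}. Sensory noise need not be fast compared with adaptation, however. Later work has made averaging uniform in time~\citep{Crisan22,Schuh24,Xie26}, with errors bounded by a power of $\varepsilon$. For least squares with Markovian data there are bounds in terms of the mixing time~\citep{Bresler20}. For networks, the spectral gap has been replaced by the whole spectrum, assuming fresh samples at every step~\citep{Vogels23,Takezawa26}. These results all rely on the noise decorrelating. At the other extreme, a single fixed draw of input noise is known to shrink a regression estimate when the sample is large; this is the attenuation effect of measurement error models~\citep{Fuller87}.

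In this paper we show that the conclusion of Bouvrie and Slotine does not need decorrelation. We consider regression in $d$ dimensions and assume only that the noise seen by a given circuit at a given instant has a fixed Gaussian law (Section~\ref{sec:model}). If the effective rank of its covariance exceeds $4d$, then the unaveraged network obeys an error bound at all times which contains theirs as a special case (Section~\ref{sec:bound}). We identify the worst noise for the ambient variance exactly, find the optimal correction to the regularization parameter, and give lower bounds for the total error (Section~\ref{sec:sharp}). To our knowledge, no earlier result determines the worst-case error of this system.

Synchronizing the noise sources lowers the effective rank, so these results also say how far regularization can be calibrated without appeal to fast noise (Section~\ref{sec:calib}). Lastly, the variance estimate does not depend on linearity (Section~\ref{sec:nonlinear}). For isotropic additive noise it sharpens the stochastic contraction bound of~\citet{Pham09}, replacing the slowest contraction rate by the full spectrum. Proofs are collected in the Appendix.

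\section{Learning on a network with general observation noise}
\label{sec:model}
Let the rows of $X\in\bbR^{m\times d}$ be $m$ inputs, with responses $\by\in\bbR^m$. There are $n$ circuits, coupled through symmetric weights $W_{ij}\geq 0$. The Laplacian $L=\diag(W\bbone)-W$ has eigenvalues $0=\ell_1\leq\dots\leq\ell_n$. Circuit $i$ observes $X+Z_t^i$ in place of $X$, and its parameter $w^i_t\in\bbR^d$ follows
\begin{equation}\label{eqn:sys}
dw_t^i=-\Bigl[(X+Z_t^i)^{\top}\bigl((X+Z_t^i)w_t^i-\by\bigr)+\lambda_0w_t^i+\sum_{j}L_{ij}w_t^j\Bigr]dt+\sigma\,dB_t^i .
\end{equation}
The ambient noise $\bB=(B^1,\dots,B^n)$ is a standard Brownian motion in $\bbR^{nd}$, and $\sigma>0$. We write $\bw=(w^1,\dots,w^n)$ and take $\bw_0$ deterministic; an independent random initial condition is handled by conditioning. The model of~\citet{BS13} has $d=1$ and $\lambda_0=0$. Allowing an explicit penalty $\lambda_0\geq0$ makes their averaged equation an instance of~\eqref{eqn:sys} as well.

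\subsection{Admissible noise}
Fix a covariance matrix $\Sigma\in\bbR^{m\times m}$, and let $Z$ be an $m\times d$ matrix with independent $\cN(0,\Sigma)$ columns. We call the observation noise $\cZ=(Z^i_t)_{i,t}$ \emph{admissible} if:
\begin{enumerate}[itemsep=0pt]
\item[(A1)] it is jointly measurable, has locally bounded paths, and is independent of $\bB$;
\item[(A2)] for each $i$ and each $t$, the matrix $Z_t^i$ has the law of $Z$.
\end{enumerate}
Joint laws, across times or circuits, are unrestricted and need not be Gaussian. One example is \emph{frozen} noise, $Z_t^i=Z$ for all $i$ and $t$. Another is the noise used by Bouvrie and Slotine, in which each column is a stationary Ornstein-Uhlenbeck (OU) process
\begin{equation}\label{eqn:ou}
dz_t=-\varepsilon^{-1}(L_z+\eta I)z_t\,dt+\gamma\sqrt{2/\varepsilon}\;dB'_t ,
\qquad \Sigma=\gamma^2(L_z+\eta I)^{-1}.
\end{equation}
Here $L_z$ is a Laplacian coupling the $m$ noise sources, and $\gamma,\eta>0$. This noise is admissible for every $\varepsilon>0$, whether or not the circuits share it.

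\subsection{The averaged problem}
The noise will enter mainly through the numbers
\[
\lambda:=\lambda_0+\trace\Sigma,\qquad \tau:=\lambda_{\max}(\Sigma),\qquad r:=\lambda/\tau,\qquad \delta:=d/r ,
\]
and we assume $\lambda>0$. When $\lambda_0=0$, $r$ is the effective rank of $\Sigma$. If in addition $\Sigma=\gamma^2I$, then $\lambda=m\gamma^2$, $r=m$ and $\delta=d/m$. Set
\[
A:=(X+Z)^{\top}(X+Z)+\lambda_0I,\qquad \Ab:=\bbE A=X^{\top}X+\lambda I,\qquad \alpha:=\lambda_{\min}(\Ab).
\]
The ridge solution $\mu:=\Ab^{-1}X^{\top}\by$ minimizes $\nor{\by-Xw}^2+\lambda\nor{w}^2$, and we denote the minimum value by $J\leq\nor{\by}^2$. With $\bmu:=\bbone\otimes\mu$, the error of interest is
\[
\cE(t):=\bbE\bigl[\tfrac1n\nor{\bw_t-\bmu}^2\bigr].
\]
If the drift in~\eqref{eqn:sys} is replaced by its average over $Z$, the network becomes an OU process. The usual spectral calculation for noisy consensus systems (see e.g.~\citealp{Young10}) gives its stationary error as $V(\lambda)$, where
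\begin{equation}\label{eqn:V}
V(c):=\frac{\sigma^2}{2n}\sum_{k=1}^n\trace\bigl(X^{\top}X+(c+\ell_k)I\bigr)^{-1}.
\end{equation}
(The trace of the inverse of a singular matrix is taken to be $+\infty$.) Theorem 3.1 of~\citet{BS13} states that for this averaged system, with $d=1$ and a connected graph, there are constants $\widetilde C,\overline C$ such that
\begin{equation}\label{eqn:BS}
\cE(t)\leq\widetilde Ce^{-2(\ell_2+\alpha)t}+\overline Ce^{-2\alpha t}+\frac{\sigma^2}{2}\Bigl(\frac{1}{\ell_2+\alpha}+\frac1{\alpha n}\Bigr).
\end{equation}
Their statement includes a gain $\nu$, which can be absorbed into $X,\by$ and $\lambda$.

\section{Noise of high effective rank regularizes at any speed}
We now work with~\eqref{eqn:sys} directly. Conditioning on the observation noise splits the error into two parts,
\begin{equation}\label{eqn:split}
\cE(t)=\bbE\bigl[\tfrac1n\nor{\bv_t}^2\bigr]+\cV(t),\qquad
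\bv_t:=\bbE[\bw_t\mid\cZ]-\bmu,\quad \cV(t):=\bbE\bigl[\tfrac1n\nor{\bw_t-\bbE[\bw_t\mid\cZ]}^2\bigr].
\end{equation}
The second part is the variance due to ambient noise. The first is driven by the negative gradient that a circuit measures at the ridge solution,
\[
\xi:=(X+Z)^{\top}\by-A\mu .
\]
This vector has mean zero, and we measure its size by $S_k:=\bbE[\xi^{\top}\Ab^{-k}\xi]$ for $k=1,2$. Its covariance is given in closed form in Equation~\eqref{eqn:cov}.

\subsection{Error bounds}
\label{sec:bound}
Which admissible noise lets through the most ambient noise? Although the drift matrices at different times do not commute, the question has an exact answer.

\begin{proposition}\label{prop:frozen}
For every $t$, the variance $\cV(t)$ is maximized over admissible noises by frozen noise. The maximum increases, as $t\to\infty$, to
\[
V_*:=\frac{\sigma^2}{2n}\sum_{k=1}^n\bbE\trace(A+\ell_kI)^{-1}.
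\]
\end{proposition}

The next result compares this worst case with the averaged formula~\eqref{eqn:V}.

\begin{proposition}\label{prop:resolvent}
If $\lambda\geq(2d+2)\tau$, then $V(\lambda)\leq V_*\leq V\bigl(\lambda-(2d+2)\tau\bigr)$.
\end{proposition}

For $n=d=1$, $\lambda_0=0$ and $\Sigma=I$, the upper bound reads $\bbE\nor{X+Z}^{-2}\leq(\nor{X}^2+m-4)^{-1}$, an inequality familiar from James-Stein estimation (see e.g.~\citealp{Green91}). Exact expressions for the mean of an inverse noncentral Wishart matrix are given by~\citet{Hillier22}. We need a bound that also covers correlated rows and all shifts $\ell_k$. Together with an analysis of $\bv_t$, the two Propositions lead to our main result.

\begin{theorem}\label{thm:main}
Suppose $\delta<1/4$. Then for every network, every admissible noise and every $t\geq0$, the solution of~\eqref{eqn:sys} satisfies
\begin{equation}\label{eqn:main}
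\cE(t)\leq\Bigl(\beta(t)\sqrt{\cE(0)}+Q\Bigr)^2+V\bigl(\lambda-(2d+2)\tau\bigr),
\end{equation}
where $\beta$ and $Q$ may be chosen as follows.
\begin{enumerate}[itemsep=0pt]
\item[(a)] If $d=1$,
\[
\beta(t)=(1+4\delta\alpha t)^{-1/(4\delta)},\qquad Q=\frac{1+2\sqrt\delta}{(1-2\sqrt\delta)^2}\sqrt{S_2}.
\]
\item[(b)] If $r\geq8$, which is automatic when $d\geq2$, then for a universal constant $C$,
\[
\beta(t)=\min\Bigl\{e^{-\alpha t}+C\sqrt\delta,\ \Bigl(\frac{Cr}{\alpha t}\Bigr)^{r/7}\Bigr\},\qquad Q=\sqrt{S_2}+R,\quad R:=C\sqrt{\delta S_1/\alpha}.
\]
\end{enumerate}
In both cases $S_2\leq S_1/\alpha\leq3\delta J/\alpha$. When $\Sigma=0$ we read $\delta=0$, $\beta(t)=e^{-\alpha t}$ and $Q=0$. If all circuits receive the same observation noise, then $\cE(0)$ in~\eqref{eqn:main} may be replaced by $\frac1n\nor{(e^{-tL}\otimes I)(\bw_0-\bmu)}^2$.
\end{theorem}

The bound~\eqref{eqn:BS}, with both of its rates, follows from the case $d=1$, $\Sigma=0$ on replacing $\ell_3,\dots,\ell_n$ by $\ell_2$. For the unaveraged scalar model with $\lambda_0=0$ and $\Sigma=\gamma^2I$, the Theorem applies as soon as $m\geq5$, and its last term is
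\[
\frac{\sigma^2}{2n}\sum_{k=1}^n\frac{1}{\ell_k+\nor{X}^2+(m-4)\gamma^2}.
\]
In this term, giving up the limit $\varepsilon\to0$ costs the regularization supplied by four examples.

\subsection{Optimality}
\label{sec:sharp}
Let $\cE^*:=\sup_{\cZ}\limsup_{t\to\infty}\cE(t)$ be the worst long-run error over admissible noises.

\begin{theorem}\label{thm:sharp}
The following hold on every network.
\begin{enumerate}[itemsep=0pt]
\item[(i)] If $\delta<1/4$ and $r\geq8$, then
\[
V(\lambda)+\bigl(\sqrt{S_2}-R\bigr)_+^2\;\leq\;\cE^*\;\leq\;\frac{V(\lambda)}{1-4\delta}+\bigl(\sqrt{S_2}+R\bigr)^2 .
\]
For $d=1$ this gives $\cE^*=\bigl(1+\cO(\sqrt\delta)\bigr)\bigl(V(\lambda)+S_2\bigr)$, with a universal implied constant.
\item[(ii)] Let $m\geq d$, $\Sigma=\gamma^2I$, $\by=0$ and $X^{\top}X=sI$, so that $S_1=S_2=0$. If $c<2d+2$, then $\cE^*\geq V_*>V(\lambda-c\tau)$ for all large $s$. Hence the constant $2d+2$ in~\eqref{eqn:main} cannot be lowered.
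\item[(iii)] If $\lambda_0=0$ and $\Sigma$ is invertible, then $\cE^*<\infty$ if and only if $m\geq d+2$.
\end{enumerate}
When $\Sigma$ has the form in~\eqref{eqn:ou}, these statements remain true if the supremum defining $\cE^*$ is taken only over $\varepsilon>0$, for OU noise shared by all circuits.
\end{theorem}

The transient in Theorem~\ref{thm:main}(a) is attained as well. Take $d=1$, $X=0$, $\by=0$, $\lambda_0=0$, $\Sigma=\gamma^2I$, frozen noise, and a common starting point for all circuits. Then $\bv_t=e^{-t\nor{Z}^2}\bv_0$, and the first term in~\eqref{eqn:split} equals $(1+4\gamma^2t)^{-m/2}\cE(0)=\beta(t)^2\cE(0)$.

\subsection{Discussion}
Several features of these results are worth noting.
\begin{enumerate}[itemsep=0pt,leftmargin=0.45cm]
\item Averaging over examples can replace averaging over time. If $\lambda_0=0$, $\Sigma=\gamma^2I$ and $\nor{\by}^2\leq m$, then $S_2\leq3d/(m\gamma^2)$. The long-run error exceeds that of the averaged system by $\cO(d/m)$, however slow the noise.
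\item Coupling keeps its full effect on ambient noise: the eigenvalues of $L$ enter~\eqref{eqn:main} just as they do in the averaged system. The term $S_2$ does not depend on the network, since coupling cannot remove an error that all circuits share.
\item The bound~\eqref{eqn:BS} can fail by an arbitrarily large amount for the unaveraged system. By Theorem~\ref{thm:sharp}(iii), with $d=1$ and $m\leq2$ the long-run error under~\eqref{eqn:ou} is unbounded in $\varepsilon$. The same statement shows that the hypothesis $r>4d$ is necessary up to a factor of four.
\item The bound~\eqref{eqn:main} also holds if the coupling in~\eqref{eqn:sys} is through a piecewise continuous, directed Laplacian $L(t)$ with zero row and column sums and symmetric part $\succeq L$. The required changes are indicated in the proof.
\item These are worst-case estimates, and they do not improve as $\varepsilon\to0$. Fast noise of low effective rank remains a matter for averaging theory. We have not computed the constant $C$ in part (b).
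\end{enumerate}

\section{Calibration when the noise is slow}
\label{sec:calib}
Let $\lambda_0=0$. \citet{BS13} observed that stronger coupling $L_z$ between the noise sources in~\eqref{eqn:ou} lowers $\lambda=\gamma^2\trace(L_z+\eta I)^{-1}$. Since $L_z\bbone=0$, it leaves $\tau=\gamma^2/\eta$ unchanged. Synchronization therefore lowers the regularization precisely by lowering the effective rank, and the regularization appearing in the last term of~\eqref{eqn:main} is $(r-2d-2)\gamma^2/\eta$. For all-to-all coupling of strength $\kappa$,
\[
r=1+\frac{(m-1)\eta}{\eta+m\kappa}.
\]
In the scalar model, Theorem~\ref{thm:main} thus covers $0\leq\kappa<(m-4)\eta/(3m)$. Over this range $\lambda\eta/\gamma^2$ sweeps the interval $(4,m]$, compared with $(1,m]$ in the averaged theory.

Bouvrie and Slotine also concluded that observation noise counteracts ambient noise. We can say exactly when this survives for slow, isotropic noise. Without observation noise the long-run ambient variance is $V(0)$. For $\Sigma=\gamma^2I$ and $m\geq d$, Proposition~\ref{prop:resolvent} and Theorem~\ref{thm:sharp}(ii) with $c=m$ show that
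\[
V_*\leq V(0)\ \text{ for every } X\qquad\text{if and only if}\qquad m\geq2d+2 .
\]

\section{Variance in nonlinear networks}
\label{sec:nonlinear}
Existing estimates of how synchronization protects nonlinear systems from noise involve the spectral gap and a bound on the second derivatives of the drift~\citep{Tabareau10,Boffi20}. For the variance, a lower bound on the Jacobian turns out to be enough. Consider
\begin{equation}\label{eqn:nonlin}
d\bw_t=-g(t,\bw_t)\,dt+\sigma\,d\bB_t
\end{equation}
in $\bbR^N$, with $\bw_0$ deterministic. We assume that $g$ is measurable and $C^1$ in $\bw$, and that $g(t,0)$ and $\partial g/\partial\bw$ are bounded on $[0,T]\times\bbR^N$ for each $T$. These bounds do not enter the estimates. Let $g'_{\rm s}$ denote the symmetric part of $\partial g/\partial\bw$, and let $A_t^i$ denote $A$ evaluated at $Z=Z_t^i$.

\begin{theorem}\label{thm:nonlin}
\begin{enumerate}[itemsep=0pt]
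\item[(i)] If $g'_{\rm s}\succeq K$ everywhere, for a fixed positive definite matrix $K$, then
\[
\bbE\nor{\bw_t-\bbE\bw_t}^2\leq\frac{\sigma^2}{2}\trace\bigl[K^{-1}(I-e^{-2tK})\bigr],
\]
with equality for $g(t,\bw)=K\bw$.
\item[(ii)] Let $N=nd$, and let $g$ depend measurably on an admissible noise $\cZ$, the assumptions above holding for each realization. If $g'_{\rm s}(t,\cdot)\succeq L\otimes I+\diag(A_t^1,\dots,A_t^n)$, then $\cV(t)\leq V_*$ for all $t$.
\end{enumerate}
\end{theorem}

In the setting of (i), Theorem 2 of~\citet{Pham09} gives the bound $N\sigma^2/(2\lambda_{\min}(K))$. For $K=L\otimes I+I\otimes\Ab$ this is $d\sigma^2/(2\alpha)$ per circuit, whatever the coupling, whereas (i) gives $V(\lambda)$. For an autonomous gradient system at equilibrium, (i) follows from the inequality of~\citet{BL76}. No gradient structure or equilibrium is needed here.

Part (ii) applies if the loss $u^2/2$ on each residual is replaced by a $C^2$ function $f(u)$ with $f''\geq1$ bounded. The couplings may also be replaced by $W_{ij}h(w^j-w^i)$, with $h$ odd, $C^1$, applied coordinatewise, and $h'\geq1$ bounded. Proposition~\ref{prop:resolvent} then bounds the ambient variance of these networks, with the same constant $2d+2$.

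Theorem~\ref{thm:nonlin} does not control the shift of the mean that noise can cause in a nonlinear system. If $g$ is odd about $\bmu$, however, the solution started at $\bmu$ has mean $\bmu$. Under (i) with $K=L\otimes I+I\otimes\Ab$, every other solution driven by the same $\bB$ approaches it at rate $\alpha$, and so $\sqrt{\cE(t)}\leq e^{-\alpha t}\sqrt{\cE(0)}+\sqrt{V(\lambda)}$.

\appendix
\section{Proofs}
We write $\nor{\cdot}$ for the Euclidean or operator norm, $\nor{\cdot}_F$ for the Frobenius norm, and $\nor{Y}_p=(\bbE\nor{Y}^p)^{1/p}$. The letters $C,c_0$ denote positive universal constants whose values may change. The following standard facts will be used; see~\citet{Bhatia97} for (F1)--(F3), \citet[Ch.~5]{Janson97} for (F4), and \citet[Ch.~4]{Vershynin18} for (F5).
\begin{enumerate}[itemsep=0pt]
\item[(F1)] (Ky Fan) If $K$ is symmetric and $\Pi$ is an orthogonal projection of rank $j$, then $\trace(\Pi K)$ is at least the sum of the $j$ smallest eigenvalues of $K$.
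\item[(F2)] (Weak majorization) If $x,y\in\bbR^N$ have non-increasing entries and $\sum_{i\leq j}x_i\leq\sum_{i\leq j}y_i$ for all $j$, then $\sum_ie^{x_i}\leq\sum_ie^{y_i}$.
\item[(F3)] (Golden-Thompson) $\trace e^{K+K'}\leq\trace(e^Ke^{K'})$ for symmetric $K,K'$.
\item[(F4)] (Hypercontractivity) A real polynomial $Y$ of degree at most two in a Gaussian vector satisfies $\nor{Y}_p\leq(p-1)\nor{Y}_2$ for $p\geq2$.
\item[(F5)] For $0<h\leq1$, the unit sphere of $\bbR^d$ has an $h$-net of at most $(3/h)^d$ points. A symmetric $K$ satisfies $\nor{K}\leq2\max_u|u^{\top}Ku|$, where $u$ runs over a $1/4$-net.
\end{enumerate}
Let $\xi_t^i$ denote $\xi$ evaluated at $Z_t^i$, and set $K_t:=L\otimes I+\diag(A_t^1,\dots,A_t^n)$. Since $L\bbone=0$, Equation~\eqref{eqn:sys} reads
\begin{equation}\label{eqn:err}
d(\bw_t-\bmu)=\bigl[-K_t(\bw_t-\bmu)+(\xi_t^i)_{i}\bigr]dt+\sigma\,d\bB_t .
\end{equation}
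The conditional mean $\bv_t$ solves the same equation with $\sigma=0$.

\subsection{Proof of Proposition~\ref{prop:frozen}}
We start with a deterministic estimate. The first step of its proof is the classical volume-contraction argument of dynamical systems; see e.g.~\citet[Ch.~V]{Temam97}.

\begin{lemma}\label{lem:prop}
Let $M_u$ and $K_u$ be bounded measurable $N\times N$ matrix functions on $[s,t]$, with $K_u$ symmetric and $\frac12(M_u+M_u^{\top})\succeq K_u$. If $\partial_u\Phi(u,s)=-M_u\Phi(u,s)$ and $\Phi(s,s)=I$, then
\[
\nor{\Phi(t,s)}_F^2\leq\frac1{t-s}\int_s^t\trace e^{-2(t-s)K_u}\,du .
\]
\end{lemma}

\begin{proof}
Let $k_1(u)\leq\dots\leq k_N(u)$ be the eigenvalues of $K_u$, and let $\varsigma_1\geq\dots\geq\varsigma_N>0$ be the singular values of $\Phi(t,s)$. Fix $j$, let the columns of $Y_s$ be the top $j$ right singular vectors of $\Phi(t,s)$, and put $Y_u=\Phi(u,s)Y_s$. Let $\Pi_u$ be the orthogonal projection onto the range of $Y_u$. By (F1), for almost every $u$,
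\[
\frac{d}{du}\log\det(Y_u^{\top}Y_u)=-2\trace(\Pi_uM_u)\leq-2\trace(\Pi_uK_u)\leq-2\sum_{i\leq j}k_i(u).
\]
Integrating gives $\sum_{i\leq j}\log\varsigma_i^2\leq-2\sum_{i\leq j}\int_s^tk_i(u)du$ for each $j$. By (F2), $\sum_i\varsigma_i^2\leq\sum_i\exp\bigl(-2\int_s^tk_i(u)du\bigr)$. Jensen's inequality for the uniform measure on $[s,t]$, applied to each term, completes the proof.
\end{proof}

Take $M_u=K_u$ as in~\eqref{eqn:err}. The It\^o isometry, applied conditionally on $\cZ$, gives
\begin{equation}\label{eqn:ito}
\cV(t)=\frac{\sigma^2}{n}\int_0^t\bbE\nor{\Phi(t,s)}_F^2\,ds .
\end{equation}
By (F3) and (A2), for all $u$ and all $h\geq0$,
\begin{equation}\label{eqn:GT}
\bbE\trace e^{-2hK_u}\leq\sum_i(e^{-2hL})_{ii}\,\bbE\trace e^{-2hA_u^i}=\sum_k\bbE\trace e^{-2h(A+\ell_kI)} .
\end{equation}
Lemma~\ref{lem:prop} now yields
\[
\cV(t)\leq\frac{\sigma^2}{n}\sum_k\int_0^t\bbE\trace e^{-2h(A+\ell_kI)}\,dh .
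\]
For frozen noise $\Phi(t,s)=e^{-(t-s)L}\otimes e^{-(t-s)A}$, and equality holds. The right-hand side increases to $V_*$. $\qed$

\subsection{Proof of Proposition~\ref{prop:resolvent}}
The lower bound is Jensen's inequality for the convex function $K\mapsto\trace K^{-1}$. For the upper bound, let $\lambda_-:=\lambda-(2d+2)\tau\geq0$. We show that
\begin{equation}\label{eqn:res}
\bbE\trace(A+\ell I)^{-1}\leq\trace\bigl(X^{\top}X+(\lambda_-+\ell)I\bigr)^{-1}
\end{equation}
for $\ell>0$. The case $\ell=0$ follows by monotone convergence. We use Gaussian interpolation, trading the penalty against the noise. For $0\leq u\leq1$ define
\[
f(Y,c):=\trace(Y^{\top}Y+cI)^{-1},\quad c(u):=\ell+(1-u)\lambda_-+u\lambda_0,\quad\varphi(u):=\bbE f\bigl(X+\sqrt uZ,c(u)\bigr).
\]
Then~\eqref{eqn:res} is the statement $\varphi(1)\leq\varphi(0)$. On $c\geq\ell$ the function $f$ is smooth with bounded first and second derivatives. Gaussian integration by parts gives, for $u>0$,
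\[
\varphi'(u)=\bbE\Bigl[\tfrac12D_Y^2f(Y,c)[Z',Z']+c'(u)\,\partial_cf(Y,c)\Bigr],
\]
where $Y=X+\sqrt uZ$, $c=c(u)$, and $Z'$ is an independent copy of $Z$. Put
\[
P:=(Y^{\top}Y+cI)^{-1},\qquad T:=Y^{\top}\Sigma Y,\qquad \Xi:=Y^{\top}Z'+Z'^{\top}Y .
\]
Expanding the inverse to second order, $\frac12D_Y^2f[Z',Z']=-\trace(P^2Z'^{\top}Z')+\trace(P^2\Xi P\Xi)$. Write $\bbE'$ for the expectation over $Z'$. From $\bbE'[Z'_{aj}Z'_{bk}]=\Sigma_{ab}\bbone_{\{j=k\}}$ we obtain
\[
\bbE'[Z'^{\top}Z']=(\trace\Sigma)I,\qquad \bbE'[\Xi P\Xi]=TP+PT+(\trace P)T+\trace(PT)I .
\]
Since $T\preceq\tau P^{-1}$ and $(\trace P)^2\leq d\trace P^2$,
\begin{align*}
\bbE'\trace(P^2\Xi P\Xi)&=2\trace(P^3T)+\trace P\,\trace(P^2T)+\trace(PT)\trace P^2\\
&\leq\tau\bigl[2\trace P^2+(\trace P)^2+d\trace P^2\bigr]\leq(2d+2)\tau\trace P^2 .
\end{align*}
Finally, $c'(u)\partial_cf=(\lambda_--\lambda_0)\trace P^2=\bigl(\trace\Sigma-(2d+2)\tau\bigr)\trace P^2$. Adding the three contributions gives $\varphi'\leq0$. $\qed$

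\subsection{Proof of Theorem~\ref{thm:main}}
Since $(2d+2)\tau\leq4\delta\lambda<\lambda$, the two Propositions bound $\cV(t)$ by the last term of~\eqref{eqn:main}. It remains to bound the first term in~\eqref{eqn:split}. If $\Sigma=0$ then $\bv_t=(e^{-tL}\otimes e^{-t\Ab})\bv_0$ and the claim is immediate, so assume $\tau>0$. Define
\[
H:=\Ab^{-1/2}A\Ab^{-1/2},\quad\Delta:=H-I,\quad b:=\lambda_{\min}(H),\quad a:=\lambda_{\min}(A)\geq\alpha b,\quad\psi_q(t):=\nor{e^{-ta}}_q .
\]

\begin{lemma}\label{lem:conc}
For every unit vector $u\in\bbR^d$ and every $\theta>-r/2$,
\begin{equation}\label{eqn:laplace}
\bbE e^{-\theta u^{\top}Hu}\leq(1+2\theta/r)^{-r/2}.
\end{equation}
If $\delta\leq1/4$, then $\nor{\Delta}_{72}\leq C\sqrt\delta$, and $\bbP(b\leq h)\leq(Ch)^{5r/16}$ for all $h>0$.
\end{lemma}

\begin{proof}
Let $v=\Ab^{-1/2}u$ and $\omega=\lambda\nor{v}^2\in(0,1]$, so that $\nor{Xv}^2=1-\omega$ and $u^{\top}Hu=\nor{Xv+Zv}^2+\lambda_0\nor{v}^2$. In an eigenbasis of $\Sigma$, the coordinates of $Xv+Zv$ are independent $\cN(m_j,\nu_j)$ variables with
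\[
\sum_jm_j^2=1-\omega,\qquad 0\leq\nu_j\leq\omega/r,\qquad\lambda_0\nor{v}^2+\sum_j\nu_j=\omega .
\]
Consequently
\[
-2\log\bbE e^{-\theta u^{\top}Hu}=2\theta\lambda_0\nor{v}^2+\sum_j\log(1+2\theta\nu_j)+\sum_j\frac{2\theta m_j^2}{1+2\theta\nu_j}.
\]
Put $x=2\theta/r>-1$. Concavity of the logarithm gives $\log(1+2\theta\nu_j)\geq\nu_j\frac r\omega\log(1+x\omega)$ and $2\theta\geq\frac r\omega\log(1+x\omega)$. The first two terms therefore sum to at least $r\log(1+x\omega)$. For either sign of $\theta$ the map $\nu\mapsto2\theta/(1+2\theta\nu)$ is non-increasing, so the third term is at least
\[
r\,\frac{x(1-\omega)}{1+x\omega}\geq r\log\frac{1+x}{1+x\omega}.
\]
This proves~\eqref{eqn:laplace}.

Markov's inequality with $1+x=1/h$ shows that $(he^{1-h})^{r/2}$ bounds $\bbP(u^{\top}Hu\leq h)$ for $h\leq1$, and bounds $\bbP(u^{\top}Hu\geq h)$ for $h\geq1$. By (F5),
\begin{equation}\label{eqn:tail}
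\bbP(\nor{\Delta}>h)\leq2\cdot9^d\exp\bigl(-c_0r\min\{h,h^2\}\bigr),\qquad h>0 .
\end{equation}
For $h=Cz\sqrt\delta$ with $z\geq1$ and $C$ large, the right-hand side is at most $2\cdot9^de^{-c_0Cdz}\leq2e^{-z}$. This gives the moment bound.

For the last claim we may assume $h\leq1/4$. Suppose $b\leq h$ and $\nor{H}\leq h^{-1/2}$. Then an $h^{3/4}$-net contains a point $u$ with $\nor{H^{1/2}u}\leq h^{1/2}+h^{-1/4}h^{3/4}$, that is, $u^{\top}Hu\leq4h$. If instead $\nor{H}>h^{-1/2}$, then $\nor{\Delta}>\frac12h^{-1/2}\geq1$. Hence, by~\eqref{eqn:tail},
\[
\bbP(b\leq h)\leq(3h^{-3/4})^d(4eh)^{r/2}+2\cdot9^d\exp\bigl(-\tfrac12c_0rh^{-1/2}\bigr).
\]
Since $1\leq d\leq r/4$, each term is at most $(Ch^{5/16})^r$, and the claim follows.
\end{proof}

\paragraph{Reduction to one circuit.}
We use a random walk representation of Feynman-Kac type, as in the parabolic Anderson model~\citep{Carmona94}. Fix a realization of $\cZ$. Let $\iota(t)$ be an independent Markov chain on $\{1,\dots,n\}$ with generator $-L^{\top}$, started from its invariant uniform law. Write $\bbE^\iota$ for the expectation over this chain. Let $\hat v$ solve
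\[
\dot{\hat v}_t=-A_t^{\iota(t)}\hat v_t+\xi_t^{\iota(t)},\qquad\hat v_0=v_0^{\iota(0)},
\]
and set $p_t^i:=n\,\bbE^\iota[\hat v_t\bbone_{\{\iota(t)=i\}}]$. The process $\bbone_{\{\iota(t)=i\}}+\int_0^tL_{i,\iota(s)}ds$ is a martingale, so the product rule gives
\[
\dot p_t^i=-A_t^ip_t^i+\xi_t^i-\sum_jL_{ij}p_t^j,\qquad p_0^i=v_0^i .
\]
This is the equation for $\bv_t$. Thus $v_t^i=\bbE^\iota[\hat v_t\mid\iota(t)=i]$, and $\frac1n\nor{\bv_t}^2\leq\bbE^\iota\nor{\hat v_t}^2$ by Jensen's inequality.

For each fixed path of the chain, $Z_t^{\iota(t)}$ is an admissible noise for a single circuit. It therefore suffices to prove, for $n=1$, that
\begin{equation}\label{eqn:goal}
\nor{v_t}_2\leq\beta(t)\nor{v_0}+Q .
\end{equation}
Indeed, $\bbE^\iota\nor{v_0^{\iota(0)}}^2=\cE(0)$, so Fubini's theorem and Minkowski's inequality for $\bbE^\iota$ then give~\eqref{eqn:main}. This argument and Lemma~\ref{lem:prop} apply as written to a directed $L(t)$ with zero row and column sums and symmetric part $\succeq L$, which justifies item 4 of the Discussion.

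\paragraph{One circuit.}
Let $n=1$, and write $v_t=\phi(t,0)v_0+F_t$. Here $\phi$ is the propagator of $-A_t$, and $F_t=\int_0^t\phi(t,s)\xi_sds$. We have $\nor{\phi(t,s)}\leq\exp(-\int_s^ta_udu)$. Jensen's inequality in time and (A2) give, for $q\geq1$,
\begin{equation}\label{eqn:jensen}
\bbE e^{-q\int_s^ta_udu}\leq\frac1{t-s}\int_s^t\bbE e^{-q(t-s)a_u}du=\psi_q(t-s)^q .
\end{equation}
So~\eqref{eqn:goal} will follow from the two inequalities $\psi_2(t)\leq\beta(t)$ and $\nor{F_t}_2\leq Q$. They also imply the final assertion of the Theorem, because under shared noise $\bv_t=(I\otimes\phi(t,0))(e^{-tL}\otimes I)\bv_0+\bbone\otimes F_t$.

\paragraph{Case (a).}
Here $a=\alpha H$ and $r=1/\delta$, so~\eqref{eqn:laplace} gives $\psi_q(t)\leq(1+2q\delta\alpha t)^{-1/(2q\delta)}$. For $q=2$ this is $\beta(t)$. Next take $q=\delta^{-1/2}>2$ and $1/p=1/2-1/q$. By H\"older's inequality, \eqref{eqn:jensen} and (F4),
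\[
\nor{F_t}_2\leq\nor{\xi}_p\int_0^\infty\psi_q(h)\,dh\leq\frac{(p-1)\nor{\xi}_2}{\alpha(1-2\sqrt\delta)} .
\]
This equals $Q$, since $p-1=(1+2\sqrt\delta)/(1-2\sqrt\delta)$ and $\nor{\xi}_2=\alpha\sqrt{S_2}$.

\paragraph{Case (b).}
By Lemma~\ref{lem:conc}, $\bbP(b\leq h)\leq(Ch)^k$ for every $k\in[1,5r/16]$. As $r\geq8$, we may take $k=5/2$, which gives $\nor{b^{-1}}_{9/4}\leq C$. For any $k$ in this range,
\[
\psi_2(t)^2\leq\bbE e^{-2\alpha tb}=\int_0^\infty e^{-z}\,\bbP\Bigl(b\leq\frac z{2\alpha t}\Bigr)dz\leq\Bigl(\frac{Ck}{\alpha t}\Bigr)^k .
\]
The choice $k=2r/7$ yields the second expression in $\beta(t)$. The choice $k=5/2$, together with $\psi_2\leq1$, yields $\int_0^\infty\psi_2\leq C/\alpha$. Moreover,
\[
e^{-\alpha tb}-e^{-\alpha t}\leq(1-b)_+\,\alpha t\,e^{-\alpha tb}\leq\nor{\Delta}/b ,
\]
and the right-hand side has $L^2$ norm at most $\nor{\Delta}_{18}\nor{b^{-1}}_{9/4}\leq C\sqrt\delta$. Hence $\psi_2\leq\beta$.

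To estimate $F_t$ we need an energy inequality. Suppose $A$ is almost surely invertible, and let $\dot G=-A_tG+f_t$ with $G_0=0$. For almost every $t$,
\[
\frac d{dt}\nor{G}^2=-2G^{\top}A_tG+2G^{\top}f_t\leq-a_t\nor{G}^2+f_t^{\top}A_t^{-1}f_t .
\]
Integrating, and using H\"older's inequality and~\eqref{eqn:jensen}, we find for $1/p+1/q=1$ that
\begin{equation}\label{eqn:energy}
\bbE\nor{G_t}^2\leq\sup_s\nor{f_s^{\top}A_s^{-1}f_s}_p\int_0^\infty\psi_q(h)\,dh .
\end{equation}

Now compare $F_t$ with $U_t:=\int_0^te^{-(t-s)\Ab}\xi_sds$. In an eigenbasis of $\Ab$, with eigenvalues $\alpha_j$, Minkowski's inequality and (F4) give $\nor{(U_t)_j}_p\leq(p-1)\nor{(\xi)_j}_2/\alpha_j$ for $p\geq2$. Summing over coordinates,
\[
\bbE\nor{U_t}^2\leq S_2,\qquad\nor{U_t^{\top}\Ab U_t}_{36}\leq\sum_j\alpha_j\nor{(U_t)_j}_{72}^2\leq CS_1 .
\]
The difference $G=F-U$ solves $\dot G=-A_tG+f_t$ with $f_t=-(A_t-\Ab)U_t=-\Ab^{1/2}\Delta_t\Ab^{1/2}U_t$. Therefore $f_t^{\top}A_t^{-1}f_t\leq b_t^{-1}\nor{\Delta_t}^2\,U_t^{\top}\Ab U_t$. Since $\frac49+\frac1{36}+\frac1{36}=\frac12$,
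\[
\nor{f_t^{\top}A_t^{-1}f_t}_2\leq\nor{b^{-1}}_{9/4}\,\nor{\Delta}_{72}^2\,\nor{U_t^{\top}\Ab U_t}_{36}\leq C\delta S_1 .
\]
Applying~\eqref{eqn:energy} with $p=q=2$, we conclude that
\begin{equation}\label{eqn:FU}
\nor{F_t-U_t}_2\leq C\sqrt{\delta S_1/\alpha}=R ,
\end{equation}
and so $\nor{F_t}_2\leq\sqrt{S_2}+R$.

\paragraph{The size of $S_1$ and $S_2$.}
Clearly $S_2\leq S_1/\alpha$. The residual $\rho:=\by-X\mu$ satisfies $X^{\top}\rho=\lambda\mu$, whence
\[
\xi=Z^{\top}\rho-X^{\top}Z\mu-\bigl(Z^{\top}Z-(\trace\Sigma)I\bigr)\mu .
\]
The linear and quadratic parts are uncorrelated, and Wick's formula gives
\begin{equation}\label{eqn:cov}
\bbE[\xi\xi^{\top}]=(\rho^{\top}\Sigma\rho)I+\nor{\mu}^2\bigl(X^{\top}\Sigma X+(\trace\Sigma^2)I\bigr)+(\trace\Sigma^2)\mu\mu^{\top}-\mu\rho^{\top}\Sigma X-X^{\top}\Sigma\rho\mu^{\top}.
\end{equation}
We have $\trace\Sigma^2\leq\tau\lambda$, $\nor{\Ab^{-1}}\leq1/\lambda$ and $\nor{X\Ab^{-1}}\leq1/(2\sqrt\lambda)$. As $J=\nor{\rho}^2+\lambda\nor{\mu}^2$, it follows that
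\[
S_1\leq\tau\Bigl(\frac{d\nor{\rho}^2}{\lambda}+(d+1)\nor{\mu}^2+\frac{\nor{\rho}\nor{\mu}}{\sqrt\lambda}\Bigr)\leq\bigl(d+\tfrac32\bigr)\frac{\tau J}{\lambda}\leq3\delta J .
\]
This completes the proof. $\qed$

\subsection{Proof of Theorem~\ref{thm:sharp}}
By~\eqref{eqn:split} and Proposition~\ref{prop:frozen}, we always have $\cE^*\geq V_*$.

(i) The upper bound follows from Theorem~\ref{thm:main}(b), because $\beta(t)\to0$ and $V((1-4\delta)\lambda)\leq V(\lambda)/(1-4\delta)$. For the lower bound take frozen noise. Then $\cV(t)\to V_*\geq V(\lambda)$. Also $\bv_t-\bbone\otimes F_t\to0$ and $U_t\to\Ab^{-1}\xi$ in $L^2$, so~\eqref{eqn:FU} gives $\liminf_t\bbE[\frac1n\nor{\bv_t}^2]\geq(\sqrt{S_2}-R)_+^2$. When $d=1$ we have $S_1/\alpha=S_2$ and $\delta\leq1/8$, which gives the stated asymptotics.

(ii) Let $\At=A-\Ab$. The matrix $X^{\top}Z$ has independent $\cN(0,s\tau)$ entries, and the linear and quadratic parts of $\At$ are uncorrelated. Hence
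\[
\bbE\trace\At^2\geq\bbE\nor{X^{\top}Z+Z^{\top}X}_F^2=d(2d+2)s\tau,\qquad\bbE\trace\At^3=\cO(s^{3/2})
\]
as $s\to\infty$ with the other parameters fixed. Put $z=s+\lambda+\ell_k$, so that $A+\ell_kI=zI+\At$. The inequality $(1+x)^{-1}\geq1-x+x^2-x^3$, valid for $x>-1$, gives
\[
\bbE\trace(A+\ell_kI)^{-1}\geq\frac dz+\frac{d(2d+2)\tau}{z^2}-\cO(z^{-5/2}).
\]
The corresponding term of $V(\lambda-c\tau)$ is $d/(z-c\tau)=d/z+dc\tau/z^2+\cO(z^{-3})$. For large $s$ it is strictly smaller, for every $k$.

(iii) Since $\ell_1=0$, $V_*$ is finite if and only if $\bbE\trace A^{-1}$ is. If $m<d$ then $A$ is singular and $V_*=\infty$. Otherwise $\trace A^{-1}=\sum_jD_j^{-2}$, where $D_j$ is the distance from the $j$-th column of $X+Z$ to the span of the others. Given the other columns, $D_j$ is the norm of a Gaussian vector in dimension $m-d+1$ whose covariance is at least $\lambda_{\min}(\Sigma)I$. Its density is continuous, positive, and bounded by a constant depending only on $\Sigma$, $m$ and $d$. If $m-d+1\leq2$, then $\bbE D_j^{-2}=\infty$ and $\cE^*=\infty$.

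If $m-d+1\geq3$, then $\bbE D_j^{-5/2}<\infty$. Thus $V_*<\infty$ and $\bbE a^{-5/4}<\infty$. The latter implies $\psi_{9/8}(h)=\cO(h^{-10/9})$, so $\psi_{9/8}$ is integrable. Since $\lambda_0=0$, the matrix $(X+Z)A^{-1}(X+Z)^{\top}$ is an orthogonal projection, and $\xi^{\top}A^{-1}\xi\leq\nor{\by-(X+Z)\mu}^2\in L^9$. Now~\eqref{eqn:energy}, with $f=\xi$, $p=9$ and $q=9/8$, bounds $\nor{F_t}_2$ uniformly over $t$ and over admissible noises. The reduction to one circuit used no assumption on $\delta$, and $\nor{\phi(t,0)}\leq1$. Hence $\cE^*<\infty$.

Finally, we show that the lower bounds are approached by shared OU noise. Write it as $Z_t=\zeta_{t/\varepsilon}$ for a fixed stationary process $\zeta$ with continuous paths. By~\eqref{eqn:ito} and stationarity, for any $T$,
\[
\lim_{t\to\infty}\cV(t)\geq\frac{\sigma^2}n\int_0^T\bbE\nor{\Phi(h,0)}_F^2\,dh .
\]
As $\varepsilon\to\infty$, the right-hand side tends to its value under frozen noise, by bounded convergence. Letting $T\to\infty$ gives $\liminf_{\varepsilon\to\infty}\lim_t\cV(t)\geq V_*$. For (i), stationarity also gives
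\[
\lim_{t\to\infty}\bbE\nor{U_t}^2=\sum_j\frac1{\alpha_j}\int_0^\infty e^{-\alpha_jh}\,\bbE\bigl[(\xi_0)_j(\xi_h)_j\bigr]dh ,
\]
which tends to $S_2$ as $\varepsilon\to\infty$. We conclude with~\eqref{eqn:FU} as before. $\qed$

\subsection{Proof of Theorem~\ref{thm:nonlin}}
Suppose first that $g$ is deterministic. The drift in~\eqref{eqn:nonlin} is $C^1$ and globally Lipschitz on bounded time intervals. By~\citet[Thm.~2.2.1]{Nualart06}, the coordinates of $\bw_t$ lie in the Malliavin space $\mathbb D^{1,2}$, and $D_s\bw_t=\sigma\Phi(t,s)$ for $s\leq t$. Here $\Phi$ is the propagator of Lemma~\ref{lem:prop} for $M_u=\frac{\partial g}{\partial\bw}(u,\bw_u)$. The Poincar\'e inequality on Wiener space, a consequence of the Clark-Ocone formula~\citep[Prop.~1.3.14]{Nualart06}, states that $\mathrm{Var}(Y)\leq\bbE\int\nor{D_sY}^2ds$ for $Y\in\mathbb D^{1,2}$. Summing over coordinates,
\[
\bbE\nor{\bw_t-\bbE\bw_t}^2\leq\sigma^2\int_0^t\bbE\nor{\Phi(t,s)}_F^2\,ds .
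\]
In case (i), Lemma~\ref{lem:prop} gives $\nor{\Phi(t,s)}_F^2\leq\trace e^{-2(t-s)K}$ on every sample path, and integrating proves the bound. For $g=K\bw$, equality follows from the It\^o isometry. In case (ii), apply the displayed inequality conditionally on $\cZ$, and use Lemma~\ref{lem:prop} with $K_u$ as in~\eqref{eqn:err}. Taking expectations and using~\eqref{eqn:GT} gives $\cV(t)\leq V_*$. $\qed$

\end{document}
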